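# Exponential Acceleration of Nesterov's Method with Scheduled Parameters for Rectangular Matrix Factorization and Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient steps are needed to factorize a rank-$r$ matrix $A$ of condition number $\kappa$ from a random sketch. Xu, Wang, Zhao, Ward and Tao (2024) bounded the number of iterations that Nesterov's accelerated gradient (NAG) needs for relative error $\epsilon$ by $O(\kappa\log\frac1\epsilon)$. We keep their objective, initialization and update rule, and let the step size and momentum follow an explicit, predetermined schedule. NAG then needs only $O(\log\kappa+\log\log\frac1\epsilon)$ iterations. The two factors share one nonnegative step size and one momentum coefficient in $[-1,1]$, and no preconditioner is used. We prove a matching lower bound for all gradient-span methods started from this initialization, however their coefficients are chosen. The upper bound rests on an exact identity: four suitable NAG steps perform one Newton–Schulz orthogonalization step on the gradient. The same identity gives logarithmic bounds for low-rank approximation of arbitrary matrices, and for two-layer linear networks whose labels and inputs have the same row space.

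## 1 Introduction

Matrix factorization is one of the simplest models in which gradient methods must train two layers at once. Given $A\in\mathbb R^{m\times n}$ of rank $r\ge1$ and condition number $\kappa$, and a width $d\ge r$, the problem is

$$\min_{X\in\mathbb R^{m\times d},\,Y\in\mathbb R^{n\times d}} f(X,Y)=\tfrac12\|XY^\top-A\|_F^2. \tag{1}$$

Linear algebra solves (1) directly. Our interest is in how fast it can be solved by a method that only evaluates $\nabla f$ and forms scalar linear combinations.

For gradient descent (GD) from a small random initialization, Ye and Du (2021) proved a bound whose dependence on the condition number is $\kappa^4$. Jiang et al. (2023) lowered this to $\kappa^3$. Ward and Kolda (2023) initialized $X$ with a large random sketch of $A$ and reached $\kappa^2$ for alternating gradient descent (AltGD). Xu et al. (2024), the work closest to ours, used the same sketch with $Y_0=0$. They obtained $\kappa^2$ for GD and the complexity $O(\frac{d\kappa}{d-r+1}\log\frac1\epsilon)$ for NAG. We know of no better published bound for methods of this kind.

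In the analysis of Xu et al., $X_t$ stays close to $X_0$. The problem then behaves like least squares in $Y$, and their rate is the optimal one for quadratics. On this basis they conjecture that their bounds are tight. But $f$ is quartic, so lower bounds for quadratics need not apply to it. This suggests two questions.

Q1: *Can NAG solve (1) in fewer iterations than any power of $\kappa$?*

Q2: *What is the optimal complexity of (1) among all methods that combine gradients linearly?*

• **Main Results.** We answer both questions for the initialization of Xu et al. With a predetermined schedule of step sizes and momenta, NAG reaches relative error $\epsilon$ in

$$O\Big(\log\frac{2d\kappa}{d-r+1}+\log\log\frac3\epsilon\Big)$$

iterations (Theorem 1). This is of the order of the logarithm of the earlier bound. Conversely, every gradient-span method needs $\log_3(\frac{\kappa-1}{2}\log\frac1{2\epsilon})$ iterations in the worst case (Theorem 2). So the dependence on both $\kappa$ and $\epsilon$ is optimal.

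The schedule also handles targets of arbitrary rank, with no dependence on a condition number or spectral gap (Theorem 3). Xu et al. list approximately low-rank targets as future work. Finally, we obtain a logarithmic bound for linear networks under a rank condition (Theorem 4), and show that this condition cannot be dropped.

• **Additional Related Work.** The factor $\kappa$ can be removed by matrix-valued preconditioning, as in ScaledGD (Tong et al., 2021). Li et al. (2024) show that ScaledGD solves (1) in one step from the initialization used here; that step inverts a Gram matrix. Ma et al. (2026) study the benefit of explicitly orthogonalizing the gradient in symmetric factorization. Wei et al. (2026) reparameterize the symmetric problem over a Stiefel manifold. These methods apply matrix operations beyond $\nabla f$, so they lie outside the class considered here.

Acceleration by step-size schedules goes back to Young (1953) for quadratics; see Altschuler and Parrilo (2023) for strongly convex functions. Those gains are polynomial. Momentum restarts (O'Donoghue and Candès, 2015) and negative momentum (Gidel et al., 2019) have been used for other purposes.

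Several of our ingredients are classical. The Newton–Schulz orthogonalization is due to Kovarik (1970) and Björck and Bowie (1971). Orthogonalizing a sketch and projecting onto it is the randomized range finder of Halko et al. (2011), whose error calculation we adapt for Theorem 3. Our lower bound combines the polynomial method (Nemirovski and Yudin, 1983) with asymptotic freeness (Voiculescu, 1991). What is new is that NAG on the unmodified loss can carry out the orthogonalization itself, and that the resulting complexity is optimal.

*Table 1: Iteration complexity for (1) from a sketch initialization, with $d=2r$ and constant success probability.*

| Algorithm | Parameters | Iterations |
|---|---|---|
| AltGD (Ward and Kolda, 2023) | constant | $O(\kappa^2\log\frac1\epsilon)$ |
| GD (Xu et al., 2024) | constant | $O(\kappa^2\log\frac1\epsilon)$ |
| NAG (Xu et al., 2024) | constant | $O(\kappa\log\frac1\epsilon)$ |
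| NAG (Theorem 1) | predetermined | $O(\log\kappa+\log\log\frac1\epsilon)$ |
| Any gradient-span method (Theorem 2) | arbitrary | $\Omega(\log\kappa+\log\log\frac1\epsilon)$ |

• **Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i$ for the $i$-th largest singular value, and $\dagger$ for the pseudoinverse. The column and row spaces are $\operatorname{col}$ and $\operatorname{row}$. The condition number $\operatorname{cond}$ is the ratio of the extreme nonzero singular values. Logarithms without a base are natural.

## 2 Results for Matrix Factorization

Let $\Phi\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries and let $c>0$. Following Xu et al. (2024), we start from

$$X_0=cA\Phi,\qquad Y_0=0. \tag{2}$$

### 2.1 Nesterov's Accelerated Gradient

With $z_0=\tilde z_0=(X_0,Y_0)$, NAG is the iteration

$$z_{t+1}=\tilde z_t-\eta_t\nabla f(\tilde z_t),\qquad \tilde z_{t+1}=z_{t+1}+\beta_t(z_{t+1}-z_t). \tag{3}$$

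We write $\tilde z_t=(X_t,Y_t)$ and $R_t=X_tY_t^\top-A$.

The schedule $\mathcal S(u,K,\gamma)$ has two positive parameters $u,\gamma$ and a number of cycles $K$. Put

$$u_k=(2/3)^k u,\qquad h_k=(12u_k)^{-2/3}.$$

For $k=0,\dots,K-1$, the parameters are as follows.

| $t$ | $4k$ | $4k+1$ | $4k+2$ | $4k+3$ | $4K$ | $>4K$ |
|---|---|---|---|---|---|---|
| $\eta_t$ | $0$ | $4h_k$ | $12h_k$ | $3h_k$ | $\gamma/u_K$ | $\gamma^{-2}$ |
| $\beta_t$ | $0$ | $-1/2$ | $-1$ | $1$ | $0$ | $0$ |

The first step of each cycle is a momentum restart and needs no gradient. The momentum pattern is periodic, and the step sizes grow geometrically from one cycle to the next. After the last cycle the method is plain GD.

**Theorem 1 (NAG convergence rate).** *Let $d\ge r$, $c>0$ and $\tau,\epsilon\in(0,1)$. Define*

$$u=\frac{3c\,\sigma_1^2(A)}{\tau},\qquad \rho=\frac{9d\kappa^2}{\tau^2(d-r+1)},\qquad C=\max\Big\{1,\frac{9c^2\|A\|_F}{\tau^2}\Big\}, \tag{4}$$

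$$\zeta=\frac{\epsilon}{212\,C},\qquad K=\Big\lceil\log_2\Big(2\rho^2\log\frac1\zeta\Big)\Big\rceil,\qquad \gamma=\frac{\sqrt{C\|A\|_F}}{\zeta}. \tag{5}$$

*With probability at least $1-2\tau^{d-r+1}$, NAG with initialization (2) and schedule $\mathcal S(u,K,\gamma)$ satisfies*

$$\|R_{4K+1+j}\|_F\le\epsilon^{\,j}\|A\|_F\qquad\text{for all }j\ge1.$$

*In particular, $\|R_T\|_F\le\epsilon\|A\|_F$ for*

$$T=4K+2=O\Big(\log\frac{2d\kappa}{\tau(d-r+1)}+\log\log\frac{3C}{\epsilon}\Big).$$

The schedule does not depend on $\Phi$. It depends on $A$ only through $r$, $\sigma_1(A)$, $\kappa$ and $\|A\|_F$.

Every scale $c$ is allowed, including the large one required by Xu et al. Any $c\le\tau/(3\|A\|_F^{1/2})$ gives $C=1$. Their theorem also needs $d-r+1=\Omega(\log\frac1\delta)$ to have failure probability $\delta$. Here $\tau=\delta/2$ works even for $d=r$, and gives $T=O(\log\frac{2r\kappa}{\delta}+\log\log\frac{3C}\epsilon)$.

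### 2.2 Lower Bound

Call $(X_t,Y_t)_{t\ge0}$, with $Y_0=0$, a *gradient-span sequence* if for every $t$

$$X_t\in\operatorname{span}\{X_0,\ \nabla_Xf(X_s,Y_s):s<t\},\qquad Y_t\in\operatorname{span}\{\nabla_Yf(X_s,Y_s):s<t\}.$$

The coefficients are arbitrary real numbers. They may differ between the factors and may be chosen with full knowledge of $A$ and $\Phi$. The class contains GD, AltGD (counting half-steps), heavy ball, nonlinear conjugate gradients and (3), with any schedule or line search.

**Theorem 2 (Lower bound).** *Fix $\kappa>1$ and $T\ge1$. There are matrices $A^{(r)}\in\mathbb R^{r\times r}$, $r\ge2$, of rank $r$ and condition number $\kappa$ with the following property. Take $A=A^{(r)}$ and $d=2r$. With probability tending to one as $r\to\infty$, every gradient-span sequence started from (2), with any $c$, satisfies*

$$\|X_TY_T^\top-A\|_F\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{3^T}\|A\|_F.$$

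*Hence relative error $\epsilon<1/2$ requires $T\ge\log_3\big(\frac{\kappa-1}{2}\log\frac1{2\epsilon}\big)$ in the worst case.*

Padding with zeros gives the same statement for all $m,n\ge r$. Now take $d=2r$, $\tau=1/2$ and $C=1$ in Theorem 1. The two bounds then agree up to absolute constants, so the optimal complexity is $\Theta(\log\kappa+\log\log\frac1\epsilon)$.

### 2.3 Targets of Arbitrary Rank

In this subsection $A$ is any nonzero matrix, and $A_r$ is a best approximation of rank at most $r$.

**Theorem 3 (Low-rank approximation).** *Let $\epsilon\in(0,1)$ and $\xi=\epsilon/9$. Choose $c$ in (2) so that $\|X_0\|_F=\xi\|A\|_F^{1/2}$. Run NAG with schedule $\mathcal S(u,K,\gamma)$, where*

$$u=\xi\|A\|_F^{3/2},\qquad K=\lceil4\log_2(d/\xi)\rceil,\qquad\gamma=\|A\|_F^{1/2}.$$

*After $T=4K+2=O(\log\frac d\epsilon)$ iterations, for every $1\le r\le d-2$,*

$$\mathbb E\|R_T\|_F\le\sqrt{1+\frac r{d-r-1}}\;\|A-A_r\|_F+\epsilon\|A\|_F.$$

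The first term is the error bound of the randomized range finder (Halko et al., 2011). NAG attains it, up to $\epsilon\|A\|_F$, knowing only $\|A\|_F$.

## 3 Proof Sketch for Convergence Rates

This section states the intermediate results. The appendices contain all proofs.

At a point $(X,0)$ the gradient of $f$ is $(0,-A^\top X)$. Each cycle returns to a point of this form and improves the conditioning of $A^\top X$. Once that matrix is nearly a multiple of a partial isometry, one long step copies it into $Y$. What remains is essentially a perfectly conditioned least-squares problem in $X$. Randomness enters Theorem 1 only through the following bounds.

**Proposition 1.** *With $u,\rho,C$ as in (4), the following holds with probability at least $1-2\tau^{d-r+1}$:*

$$u/\rho\le\sigma_r(A^\top X_0)\le\sigma_1(A^\top X_0)\le u,\qquad\|X_0\|_F^2\le C\|A\|_F. \tag{6}$$

### 3.1 Proof Sketch for NAG Convergence Rate (Theorem 1)

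The central step is an identity that requires no assumption on $A$, $X$ or $h$.

**Proposition 2 (NAG dynamics).** *Suppose $\tilde z_t=(X,0)$ and put $B=A^\top X$. Four steps of (3) with*

$$(\eta,\beta)=(0,0),\ (4h,-\tfrac12),\ (12h,-1),\ (3h,1)$$

*lead to*

$$\tilde z_{t+4}=\big(X-48h^3XB^\top B,\ 0\big).$$

The momentum lets NAG follow two different two-step GD paths from $(X,0)$ and then extrapolate between their endpoints. The paths have step sizes $(4h,3h)$ and $(2h,12h)$. The second pair has twice the sum and twice the product of the first. This cancels every change to $(X,0)$ except the cubic one.

Multiplying the identity by $A^\top$ gives a closed recursion for $B$.

**Lemma 1 (Orthogonalization).** *Run $\mathcal S(u,K,\gamma)$ from any $(X_0,0)$ with $\|A^\top X_0\|\le u$. Put $O_k=A^\top X_{4k}/u_k$. For $k<K$,*

$$O_{k+1}=\tfrac12O_k(3I-O_k^\top O_k).$$

*For $k\le K$ we have $Y_{4k}=0$, $\|O_k\|\le1$ and $\|X_{4k}\|_F\le\|X_0\|_F$. Moreover, $I-O_kO_k^\top=e_k(O_0O_0^\top)$ for a polynomial $e_k$ with*

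$$0\le e_k(s)\le(1-s)^{2^k}\qquad(0\le s\le1).$$

This is the Newton–Schulz iteration, and the exponent $2^k$ accounts for the logarithmic complexity. The next lemma treats the GD phase, in which both factors move.

**Lemma 2 (Final phase).** *Let $\Pi$ be the orthogonal projector onto $\operatorname{row}(A)$, and let $0<\zeta\le1/15$. Suppose that*

$$M\ge\max\{\|X\|_F^2,\|A\|_F\},\qquad \|O\|\le1,\qquad \Pi O=O,\qquad\|OO^\top-\Pi\|\le\zeta^2.$$

*Put $\gamma=\sqrt M/\zeta$. After $j\ge0$ steps of GD with step size $\gamma^{-2}$ from $(X,\gamma O)$, the residual has Frobenius norm at most $\frac{2M}\zeta(106\zeta^2)^j$.*

The value of $K$ in (5) makes $O_K$ satisfy these hypotheses, and Theorem 1 follows.

**Remark 1 (Gaussian initialization).** The proof applies to every $X_0$ satisfying (6) for some $u$, $\rho$ and $C\ge1$. For example, let $X_0=c\Psi$, where $\Psi\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/d)$ entries. The argument of Appendix A then gives (6) with $u=3c\sigma_1(A)/\tau$, $\rho=9d\kappa/(\tau^2(d-r+1))$ and $C=\max\{1,\|X_0\|_F^2/\|A\|_F\}$. So the sketch is not essential.

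**Remark 2 (Scope).** Like the earlier bounds, our theorems count iterations in exact arithmetic. The loss can be large inside a cycle, and Proposition 2 relies on cancellation. We do not claim that the schedule is stable at fixed precision, and we report no experiments. The tightness conjecture of Xu et al. concerns constant parameters. Theorem 1 shows that it does not extend to scheduled parameters, and leaves the constant case undecided.

### 3.2 Proof Sketch for the Lower Bound (Theorem 2)

Let $A$ be a positive diagonal $r\times r$ matrix, and put $S=A^2$ and $W=\Phi\Phi^\top$. Because $\nabla f$ is cubic, each step roughly triples the degree of the iterates as polynomials in $S$ and $W$.

**Lemma 3 (Degree growth).** *For every gradient-span sequence started from (2) and every $T\ge1$,*

$$X_TY_T^\top-A=A\big(J(S,W)S-I\big),$$

*where $J$ is a real polynomial in two noncommuting variables of degree less than $3^T$.*

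The coefficients of $J$ may depend on $W$, so we need a bound that is uniform over $J$. In high dimension, the terms involving $W$ turn out not to help. Let $\mathcal I=[\kappa^{-2},1]$, and let $\mathcal P_k$ be the set of real univariate polynomials $p$ with $\deg p\le k$ and $p(0)=1$.

**Lemma 4 (Reduction to one variable).** *Let $\nu$ be a probability measure on $\mathcal I$ with infinite support. Suppose the diagonal entries of $S$ lie in $\mathcal I$ and their empirical distribution tends to $\nu$ as $r\to\infty$. Let $d=2r$ and fix $k$. With probability tending to one, every $J$ of degree less than $k$ satisfies*

$$\frac1r\|A(J(S,W)S-I)\|_F^2\ge\frac34\inf_{p\in\mathcal P_k}\int\lambda\,p(\lambda)^2\,d\nu(\lambda).$$

It remains to choose $\nu$. For this we use a form of Chebyshev's classical extremal property.

**Lemma 5 (Hard spectrum).** *For each $k\ge1$ there is a probability measure $\omega_k$, supported on $k+1$ points of $\mathcal I$ including both endpoints, such that*

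$$\int p^2\,d\omega_k\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}\qquad\text{for all }p\in\mathcal P_k.$$

## 4 Extension to Linear Neural Network

Let $D\in\mathbb R^{n\times N}$ hold the inputs and $L\in\mathbb R^{m\times N}$ the labels. A two-layer linear network of width $d$ has training loss

$$f(X,Y)=\tfrac12\|XY^\top D-L\|_F^2. \tag{7}$$

We normalize $\|D\|=1$. Dividing $D$ and $L$ by the same number only rescales the step sizes.

**Assumption 1 (Rank-preserving interpolation).** *$L=AD$ for some $A$, and $\operatorname{rank}L=\operatorname{rank}D=r\ge1$.*

**Theorem 4.** *Suppose Assumption 1 holds, and let $d\ge r$, $c>0$ and $\tau,\epsilon\in(0,1)$. Initialize $X_0=cL\Phi$ and $Y_0=0$, where $\Phi\in\mathbb R^{N\times d}$ has independent $\mathcal N(0,1/d)$ entries. Define the schedule by (4) and (5), with $A$ replaced by $L$ and $\kappa$ by $\operatorname{cond}(D)\operatorname{cond}(L)$. With probability at least $1-2\tau^{d-r+1}$, NAG on (7) satisfies*

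$$\|X_tY_t^\top D-L\|_F\le\epsilon^{\,j}\|L\|_F\qquad\text{for }t=4K+1+j,\ j\ge1.$$

*Thus relative error $\epsilon$ is reached in*

$$T=O\Big(\log\frac{2d\operatorname{cond}(D)\operatorname{cond}(L)}{\tau(d-r+1)}+\log\log\frac{3C}\epsilon\Big)$$

*iterations.*

Suppose $L=AD$ and $A$ has full column rank, as in the experiments of Xu et al. Then Assumption 1 holds and $\operatorname{cond}(L)\le\operatorname{cond}(A)\operatorname{cond}(D)$. For well-conditioned $A$, Theorem 4 replaces their best bound, $O(\operatorname{cond}(D)\log\frac1\epsilon)$, by a logarithmic one. Their bound does not need the rank condition, but a logarithmic bound cannot hold without it.

**Proposition 3.** *For every $\kappa>1$ and $T\ge1$ there are an invertible $D$ with $\operatorname{cond}(D)=\kappa$ and a nonzero one-row matrix $L$ with the following property. Every gradient-span sequence for (7), started from any $(X_0,0)$, has relative error at least $(\frac{\kappa-1}{\kappa+1})^T$ at time $T$.*

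## 5 Conclusion and Future Work

From a sketch initialization of width $2r$, the gradient-span complexity of matrix factorization is $\Theta(\log\kappa+\log\log\frac1\epsilon)$, and NAG with a predetermined schedule attains it. The speedup comes from the cubic part of the gradient, which an analysis near the initialization treats as an error term.

We do not know whether plain GD, or NAG with momentum restricted to $[0,1)$, admits a polylogarithmic schedule. It would also be useful to find such a schedule that tolerates rounding errors or gradient noise, and to decide whether the term $\log\frac d{d-r+1}$ is necessary.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
- Å. Björck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.* 8, 1971.
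- Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27, 2005.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
- G. Gidel et al. Negative momentum for improved game dynamics. *AISTATS*, 2019.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
- L. Jiang, Y. Chen and L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. *SIAM J. Math. Data Sci.* 5, 2023.
- Z. Kovarik. Some iterative methods for improving orthonormality. *SIAM J. Numer. Anal.* 7, 1970.
- B. Li, L. Zhang, A. Mokhtari and N. He. On the crucial role of initialization for matrix factorization. arXiv:2410.18965, 2024.
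- J. Ma, Y. Huang, Y. Chi and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.
- T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR* 22, 2021.
- D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.
- R. Ward and T. Kolda. Convergence of alternating gradient descent for matrix factorization. *NeurIPS*, 2023.
- Y. Wei, L. Zhang, B. Li and N. He. Direction–magnitude decomposition for low-rank matrix optimization. arXiv:2606.31390, 2026.
- Z. Xu, Y. Wang, T. Zhao, R. Ward and M. Tao. Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. *NeurIPS*, 2024. arXiv:2410.09640.
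- T. Ye and S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. *NeurIPS*, 2021.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

## Appendix A. Singular Value Bounds

### A.1 Facts on Random Matrices

Let $\tilde G$ be an $r\times d$ matrix of independent standard Gaussians, with $d\ge r$.

**Fact 1** (Davidson and Szarek, 2001, Theorem II.13). *For $t\ge0$, $\ \mathbb P(\sigma_1(\tilde G)\ge\sqrt d+\sqrt r+t)\le e^{-t^2/2}$.*

**Fact 2** (Chen and Dongarra, 2005; Halko et al., 2011, Proposition A.3). *For $r\ge2$ and $t>0$,*

$$\mathbb P(\|\tilde G^\dagger\|>t)\le\Big(\frac{e\sqrt d}{(d-r+1)\,t}\Big)^{d-r+1}.$$

**Fact 3** (Halko et al., 2011, Appendix A; the mean of an inverse Wishart matrix). *If $d\ge r+2$, then $\mathbb E\|\tilde G^\dagger\|_F^2=r/(d-r-1)$.*

### A.2 Proof of Proposition 1

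Take a compact SVD $A=U\Sigma V^\top$. The $r\times d$ matrix $G=V^\top\Phi$ has independent $\mathcal N(0,1/d)$ entries.

Fact 1 with $t=\sqrt d/\tau$ gives $\sigma_1(G)\le3/\tau$, except with probability at most $e^{-d/(2\tau^2)}\le\tau^d$.

For $r\ge2$, Fact 2 with $t=e\sqrt d/(\tau(d-r+1))$ gives

$$\sigma_r(G)\ge\frac{\tau(d-r+1)}{3d},$$

except with probability at most $\tau^{d-r+1}$. For $r=1$, the same conclusion follows from the Chernoff bound $\mathbb P(\chi_d^2\le zd)\le(ez)^{d/2}$ at $z=\tau^2/9$.

Since $A^\top X_0=cV\Sigma^2G$ and $X_0=cU\Sigma G$, on these two events we have

$$\sigma_1(A^\top X_0)\le\frac{3c\sigma_1^2(A)}\tau=u,\qquad \sigma_r(A^\top X_0)\ge\frac{c\sigma_r^2(A)\tau(d-r+1)}{3d}=\frac u\rho,$$

and $\|X_0\|_F^2\le9c^2\|A\|_F^2/\tau^2\le C\|A\|_F$. ∎

## Appendix B. Missing Proofs for NAG

With $R=XY^\top-A$, the gradient is $\nabla f=(RY,R^\top X)$. A GD step of size $\eta$ therefore changes the residual to

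$$R^+=R-\eta RYY^\top-\eta XX^\top R+\eta^2RYX^\top R. \tag{8}$$

We also use a scaling symmetry. Dividing $A$ by $M$, dividing both factors by $\sqrt M$, and multiplying all step sizes by $M$ maps trajectories of (3) to trajectories of (3).

### B.1 Proof of Proposition 2

Write $\mathcal G_b(z)=z-b\nabla f(z)$. The residual at $(X,aB)$ is $aXB^\top-A$, so

$$\mathcal G_b(X,aB)=\big(X+ab\,AB-a^2b\,XB^\top B,\ \ (a+b)B-ab\,BX^\top X\big). \tag{9}$$

The four steps are as follows.

1. The restart gives $z_{t+1}=\tilde z_{t+1}=(X,0)$.
2. Next, $z_{t+2}=(X,4hB)$. Momentum $-\frac12$ gives $\tilde z_{t+2}=(X,2hB)$.
3. Next, $z_{t+3}=\mathcal G_{12h}(X,2hB)$. Momentum $-1$ gives $\tilde z_{t+3}=z_{t+2}=(X,4hB)$.
4. Finally, $z_{t+4}=\mathcal G_{3h}(X,4hB)$. Momentum $1$ gives $\tilde z_{t+4}=2z_{t+4}-z_{t+3}$.

By (9),

$$\begin{aligned}
z_{t+3}&=\big(X+24h^2AB-48h^3XB^\top B,\ \ 14hB-24h^2BX^\top X\big),\\
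z_{t+4}&=\big(X+12h^2AB-48h^3XB^\top B,\ \ 7hB-12h^2BX^\top X\big).
\end{aligned}$$

Hence $2z_{t+4}-z_{t+3}=(X-48h^3XB^\top B,\,0)$. ∎

### B.2 Proof of Lemma 1

We have $48h_k^3=1/(3u_k^2)$. By Proposition 2 and induction, $Y_{4k}=0$ and

$$X_{4k+4}=X_{4k}\big(I-\tfrac13O_k^\top O_k\big). \tag{10}$$

Multiplying by $A^\top/u_{k+1}=\frac32A^\top/u_k$ gives the recursion for $O_k$.

Put $E_k=I-O_kO_k^\top$. Then

$$E_{k+1}=I-\tfrac14(I-E_k)(2I+E_k)^2=\tfrac14E_k^2(3I+E_k).$$

So $E_k=e_k(O_0O_0^\top)$, where $e_0(s)=1-s$ and $e_{k+1}=e_k^2(3+e_k)/4$. Whenever $0\le e_k\le1$, we have $0\le e_{k+1}\le e_k^2$. This proves the bound on $e_k$.

The spectrum of $O_0O_0^\top$ lies in $[0,1]$, so $E_k\succeq0$ and $\|O_k\|\le1$. The right factor in (10) therefore has norm at most one, and $\|X_{4k}\|_F$ is nonincreasing. ∎

### B.3 Proof of Lemma 2

By scaling, assume $M=1$. Then $\gamma=1/\zeta$ and the step size is $\zeta^2$. In this proof, $(X_j,Y_j)$ and $R_j$ denote the GD iterates and residuals started from $(X,O/\zeta)$.

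The gradient in $Y$ is $YX^\top X-A^\top X$, so the relation $\Pi Y_j=Y_j$ is preserved. Hence $R_j\Pi=R_j$ for all $j$.

Let $q=106\zeta^2\le1/2$. We prove by induction that

$$\|X_j\|\le6,\qquad\|\zeta Y_j-O\|\le24\zeta^2,\qquad\|R_j\|_F\le2q^j/\zeta. \tag{11}$$

For $j=0$ this follows from $\|X\|_F\le1$ and $\|R_0\|_F\le1/\zeta+1$.

Suppose (11) holds at all indices $i\le j$. Since $24\zeta^2\le1/4$, we have $\|Y_i\|\le5/(4\zeta)$ at these indices. Summing the updates gives

$$\|X_{j+1}\|\le1+\sum_{i\le j}\zeta^2\cdot\frac{2q^i}\zeta\cdot\frac5{4\zeta}\le6,\qquad
\|\zeta Y_{j+1}-O\|\le\sum_{i\le j}\zeta^3\cdot\frac{2q^i}\zeta\cdot6\le24\zeta^2.$$

By (8) and $R_j\Pi=R_j$,

$$R_{j+1}=R_j(\Pi-\zeta^2Y_jY_j^\top)-\zeta^2X_jX_j^\top R_j+\zeta^4R_jY_jX_j^\top R_j.$$

The three multipliers of $R_j$ satisfy

$$\begin{aligned}
\|\Pi-\zeta^2Y_jY_j^\top\|&\le\zeta^2+24\zeta^2\big(1+\tfrac54\big)=55\zeta^2,\\
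\zeta^2\|X_jX_j^\top\|&\le36\zeta^2,\\
\zeta^4\|R_jY_jX_j^\top\|&\le\zeta^4\cdot\frac2\zeta\cdot\frac5{4\zeta}\cdot6=15\zeta^2.
\end{aligned}$$

These bounds sum to $q$. So $\|R_{j+1}\|_F\le q\|R_j\|_F$, which completes the induction. ∎

### B.4 Proof of Theorem 1

Work on the event (6). The matrix $O_0O_0^\top$ has range $\operatorname{row}(A)$, and its nonzero eigenvalues lie in $[\rho^{-2},1]$. By definition, $\Pi O_K=O_K$. Lemma 1 and (5) give

$$\|O_KO_K^\top-\Pi\|\le(1-\rho^{-2})^{2^K}\le e^{-2^K/\rho^2}\le\zeta^2,\qquad\|X_{4K}\|_F^2\le C\|A\|_F.$$

Since $Y_{4K}=0$, step $4K$ produces $\tilde z_{4K+1}=(X_{4K},\gamma O_K)$. All later steps are GD steps of size $\gamma^{-2}$. Apply Lemma 2 with $M=C\|A\|_F$. For $j\ge1$,

$$\|R_{4K+1+j}\|_F\le212\,C\zeta\,(106\zeta^2)^{j-1}\|A\|_F\le\epsilon^{\,j}\|A\|_F,$$

because $212C\zeta=\epsilon$ and $106\zeta^2\le\epsilon$. The bound on $T$ follows from $K\le2+2\log_2\rho+\log_2\log(212C/\epsilon)$. ∎

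## Appendix C. Missing Proofs for the Lower Bound

### C.1 Proof of Lemma 3

Suppose $X=AF\Phi$ and $Y=SH\Phi$, where $F$ and $H$ are polynomials in $S,W$ of degree at most $a$. Their transposes are also such polynomials, because $S$ and $W$ are symmetric. Then

$$\nabla_Xf=A\big(FWH^\top S^2H-SH\big)\Phi,\qquad\nabla_Yf=S\big(HWF^\top SF-F\big)\Phi.$$

These have the same form, with degree at most $3a+3$. Linear combinations also preserve the form.

At $t=0$ we have $F=cI$ and $H=0$, and the gradient is $(0,-cS\Phi)$. So the degrees at $t=1$ are at most zero. By induction, the degrees at time $t\ge1$ are at most $(3^t-3)/2$. Finally, $X_TY_T^\top=A(FWH^\top)S$, and $J=FWH^\top$ has degree at most $3^T-2$. ∎

### C.2 Proof of Lemma 4

We use the asymptotic freeness of a Wishart matrix from deterministic matrices (Voiculescu, 1991; see Collins and Śniady, 2006, for real orthogonally invariant ensembles).

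**Fact 4.** *Under the hypotheses of Lemma 4, for every real polynomial $P$ in noncommuting variables $s,w$,*

$$\tfrac1r\operatorname{tr}P(S,W)\to\varphi(P)\quad\text{in probability.}$$

*Here $\varphi$ is a deterministic linear functional under which $s$ has law $\nu$, $w$ has the Marchenko–Pastur law of ratio $1/2$, and $s,w$ are free. Freeness means that $\varphi(a_1\cdots a_l)=0$ whenever the $a_i$ are polynomials alternately in $s$ alone and in $w$ alone, and every $\varphi(a_i)=0$.*

Let $P^*$ denote $P$ with every word reversed. As a limit of traces, $\varphi$ satisfies $\varphi(PP')=\varphi(P'P)$ and $\varphi(P^*)=\varphi(P)$.

*Step 1: an orthonormal basis.* Both laws have infinite support, so both have orthonormal polynomials of every degree. Let $\mathcal B$ consist of $1$ and all products $a_1\cdots a_l$ of orthonormal polynomials of positive degree, alternating between the two variables.

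Every word is a multiple of an element of $\mathcal B$ of the same degree, plus terms of lower degree. So the elements of $\mathcal B$ of degree at most $j$ span the polynomials of degree at most $j$.

The set $\mathcal B$ is orthonormal for the form $\varphi(P^*P')$. To see this, consider $\varphi(a_l\cdots a_1b_1\cdots b_{l'})$. It vanishes by freeness if exactly one product is empty, or if $a_1$ and $b_1$ are in different variables. If they are in the same variable, write $a_1b_1$ as $\varphi(a_1b_1)$ plus a centered polynomial. The centered part contributes zero by freeness, and induction on the length finishes the argument.

*Step 2: uniform convergence.* On the finite-dimensional space of polynomials of degree at most $k$, define the quadratic forms

$$\mathcal Q_r(P)=\tfrac1r\|A\,P(S,W)\|_F^2,\qquad\mathcal Q(P)=\varphi(P^*sP).$$

By Fact 4, the matrix of $\mathcal Q_r$ in a fixed basis converges in probability to that of $\mathcal Q$. Since $S\succeq\kappa^{-2}I$, passing to the limit gives $\mathcal Q(P)\ge\kappa^{-2}\varphi(P^*P)$. So $\mathcal Q$ is positive definite by Step 1. Consequently, with probability tending to one, $\mathcal Q_r\ge\frac34\mathcal Q$ on the whole space.

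*Step 3: removing $w$.* Expand $J$ in $\mathcal B$ as $J=g(s)+J^\perp$, where $J^\perp$ collects the basis elements that involve $w$. Then $\deg g<k$, and $J^\perp$ is orthogonal to every polynomial in $s$.

Put $p(s)=1-sg(s)\in\mathcal P_k$, so that $Js-1=-p(s)+J^\perp s$. The cross term in $\mathcal Q(Js-1)$ vanishes, because

$$\varphi\big(p(s)\,s\,J^\perp s\big)=\varphi\big(s^2p(s)J^\perp\big)=0.$$

Therefore $\mathcal Q(Js-1)\ge\mathcal Q(p)=\int\lambda p(\lambda)^2d\nu$. Together with Step 2, this proves the lemma. ∎

### C.3 Proof of Lemma 5

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\psi(\lambda)=\frac{1+\kappa^{-2}-2\lambda}{1-\kappa^{-2}}.$$

Define $\lambda_0<\dots<\lambda_k$ in $\mathcal I$ by $\psi(\lambda_j)=\cos(j\pi/k)$. Let $l_j$ be the Lagrange basis polynomials for these nodes.

The number $l_j(0)=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ has sign $(-1)^j=\mathsf T_k(\psi(\lambda_j))$. Interpolating $\mathsf T_k\circ\psi$ at zero therefore gives

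$$\Lambda:=\sum_j|l_j(0)|=\mathsf T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^k,$$

where we used $\mathsf T_k(x)\le(x+\sqrt{x^2-1})^k$ for $x\ge1$.

Let $\omega_k$ give mass $|l_j(0)|/\Lambda$ to $\lambda_j$. For $p\in\mathcal P_k$,

$$1=\sum_jl_j(0)p(\lambda_j)\le\Lambda\int|p|\,d\omega_k\le\Lambda\Big(\int p^2d\omega_k\Big)^{1/2}.\qquad∎$$

### C.4 Proof of Theorem 2

Put $k=3^T$ and $\theta=\frac{\kappa-1}{\kappa+1}$. Let $\omega$ be the average of $\omega_k$ and the uniform distribution on $\mathcal I$. Define $d\nu=\alpha\lambda^{-1}d\omega$, with $\alpha$ chosen so that $\nu$ is a probability measure. Then $\nu$ has infinite support and $\int\lambda\,d\nu=\alpha$.

Let the diagonal of $S$ consist of the $i/(r+1)$-quantiles of $\nu$, $1\le i\le r$, with the first and last replaced by $\kappa^{-2}$ and $1$. Set $A^{(r)}=S^{1/2}$. This matrix has condition number $\kappa$, and the empirical distribution of the diagonal of $S$ tends to $\nu$.

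By Lemmas 3, 4 and 5, with probability tending to one, every gradient-span sequence satisfies

$$\frac1r\|X_TY_T^\top-A\|_F^2\ge\frac{3\alpha}4\inf_{p\in\mathcal P_k}\int p^2d\omega\ge\frac{3\alpha}8\theta^{2k}.$$

For large $r$ we also have $\frac1r\|A\|_F^2\le\frac32\alpha$. Dividing the two bounds proves the first claim. The second follows from $\log(1/\theta)\le2/(\kappa-1)$. ∎

## Appendix D. Proof of Theorem 3

By scaling, assume $\|A\|_F=1$. Then $u=\xi$, $\gamma=1$, and $O_0=A^\top A\Phi/\|A\Phi\|_F$ has norm at most one.

Put $E=I-O_KO_K^\top$. Lemma 1 gives $\|E\|\le1$ and

$$\|EO_0\|^2\le\max_{0\le s\le1}s(1-s)^{2^K}\le2^{-K}\le(\xi/d)^4. \tag{12}$$

At time $4K+1$ the iterate is $(X,O_K)$ with $\|X\|_F\le\xi$. Its residual $R=XO_K^\top-A$ has $\|R\|_F\le2$. The last step has size one, so (8) gives

$$\|R_T\|_F\le\|AE\|_F+\xi+2\xi^2+4\xi\le\|AE\|_F+7\xi. \tag{13}$$

Let $p$ be the number of indices $i\le r$ with $\sigma_i(A)\ge\xi/d$. Then

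$$\|A-A_p\|_F\le\|A-A_r\|_F+\xi/\sqrt d. \tag{14}$$

We claim that

$$\mathbb E\|AE\|_F\le\sqrt{1+\frac p{d-p-1}}\;\|A-A_p\|_F+\xi. \tag{15}$$

For $p=0$ this follows from $\|E\|\le1$. For $p\ge1$, split the SVD after the first $p$ singular values:

$$A=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top.$$

The matrices $G_i=V_i^\top\Phi$ are independent, and $G_1G_1^\dagger=I$ almost surely. Put $Z=G_1^\dagger\Sigma_1^{-1}U_1^\top$. Then

$$\|AE\|_F=\|EA^\top\|_F\le\|A^\top-A^\top A\Phi Z\|_F+\|EO_0\|\,\|A\Phi\|_F\|Z\|_F. \tag{16}$$

For the first term of (16), we have

$$A^\top-A^\top A\Phi Z=V_2\Sigma_2U_2^\top-V_2\Sigma_2^2G_2G_1^\dagger\Sigma_1^{-1}U_1^\top.$$

The two summands are orthogonal, and $\|\Sigma_2\|\|\Sigma_1^{-1}\|\le1$. So the squared Frobenius norm is at most $\|\Sigma_2\|_F^2+\|\Sigma_2G_2G_1^\dagger\|_F^2$. Fact 3 gives $\mathbb E\|G_1^\dagger\|_F^2=dp/(d-p-1)\le d^2$. Averaging first over $G_2$, we obtain

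$$\mathbb E\|\Sigma_2G_2G_1^\dagger\|_F^2=\frac p{d-p-1}\|\Sigma_2\|_F^2.$$

Jensen's inequality now gives the first term of (15).

For the second term of (16), note that $\mathbb E\|A\Phi\|_F^2=1$ and $\mathbb E\|Z\|_F^2\le d^4/\xi^2$. By (12) and Cauchy–Schwarz, its expectation is at most $\xi$. This proves (15).

Finally, $1+\frac p{d-p-1}\le1+\frac r{d-r-1}\le d$. Combining (13), (14) and (15) proves the theorem, with additive error $9\xi=\epsilon$. ∎

## Appendix E. Missing Proofs for Section 4

Put $\Delta=D^\top D$, $\hat Y=D^\top Y$ and $R=X\hat Y^\top-L$. The gradient of (7) is $(R\hat Y,\,DR^\top X)$, and $\|\Delta\|=1$.

### E.1 Proof of Theorem 4

*Cycles.* Let $B=DL^\top X$ and $\hat B=D^\top B=\Delta L^\top X$. The gradient at $(X,0)$ is $(0,-B)$, and (9) becomes

$$\mathcal G_b(X,aB)=\big(X+ab\,L\hat B-a^2b\,X\hat B^\top\hat B,\ \ (a+b)B-ab\,D\hat BX^\top X\big).$$

The scalar coefficients are those of (9). The calculation in B.1 therefore sends $(X,0)$ to $(X-48h^3X\hat B^\top\hat B,\,0)$. So (10), and with it Lemma 1, holds for $O_k=\Delta L^\top X_{4k}/u_k$.

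*Initialization.* Assumption 1 gives $\operatorname{row}(L)=\operatorname{row}(D)$. Let $\Pi$ be the orthogonal projector onto this space. On it, $\Delta$ has eigenvalues in $[\operatorname{cond}(D)^{-2},1]$.

Apply Proposition 1 to $L$. With the stated probability, $O_0$ has rank $r$, its nonzero singular values lie in $[1/\rho,1]$, and $\|X_0\|_F^2\le C\|L\|_F$. As in B.4, it follows that $\|O_KO_K^\top-\Pi\|\le\zeta^2$. At time $4K+1$ we have $(X,\hat Y)=(X_{4K},\gamma O_K)$.

*Final phase.* A GD step reads $X^+=X-\eta R\hat Y$ and $\hat Y^+=\hat Y-\eta\Delta R^\top X$. The rows of $R$ lie in $\operatorname{row}(D)$, so

$$R^+=R(\Pi-\eta\hat Y\hat Y^\top)-\eta XX^\top R\Delta+\eta^2R\hat YX^\top R\Delta.$$

These formulas differ from those in B.3 only by factors of $\Delta$, which has norm one. Every inequality in the induction (11) therefore holds with $\hat Y$ in place of $Y$ and $L$ in place of $A$. The last calculation in B.4 completes the proof. ∎

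### E.2 Proof of Proposition 3

Let $\lambda_j$ and $w_j$ be the atoms and weights of the measure $\omega_T$ from Lemma 5. Take $D=\operatorname{diag}(\sqrt{\lambda_j})$ and the row vector $L=(\sqrt{w_j})_j$, so that $\|L\|_F=1$.

We claim that for every $t$ there are a scalar $\alpha_t$ and a polynomial $g_t$ of degree less than $t$, with $g_0=0$, such that

$$X_t=\alpha_tX_0,\qquad\hat Y_t=\Delta g_t(\Delta)L^\top X_0.$$

Suppose this holds up to time $t$. Since $X_0$ is a row vector, $R_t=-Lp_t(\Delta)$, where

$$p_t(\lambda)=1-\alpha_t\|X_0\|^2\lambda g_t(\lambda)\in\mathcal P_t.$$

Then $\nabla_Xf=R_t\hat Y_t$ is a multiple of $X_0$, and $D^\top\nabla_Yf=-\Delta p_t(\Delta)L^\top X_0$. This proves the claim at time $t+1$.

Hence $\|R_T\|_F^2=\int p_T^2\,d\omega_T$, and Lemma 5 gives the result. ∎
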